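# Null Steps Can Make Every Nondegenerate Saddle Attract: A Threshold for the Proximity Control Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract:** The proximity control algorithm of Noll, Prot and Rondepierre replaces an ideal model of the objective by a cutting plane working model. We ask whether this can change which critical points attract the iterates. We use the exact model of a weakly convex function, with convexification constant $L$, so that the ideal step is a proximal point step. We assume that planes are not recycled between serious steps and that the acceptance constant is below $4/5$. The proximity parameter is taken in explicit intervals, indexed by the number $k$ of trial steps per serious step. For every such function that is $C^3$, coercive and Morse, on a fixed sublevel set and for all large $L$, we find a threshold. If $k\le\sqrt{2\log_2L}$, almost every starting point leads to a local minimum. If $k$ is odd and $\sqrt{2\log_2L}+1\le k\le2\sqrt{\log_2L}$, every saddle point attracts an open set, whatever the size of the bundle. At the threshold the small-step limit is a Hessian-driven flow, different from the gradient flow.

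**Key words:** *bundle methods, proximity control, weakly convex functions, saddle points, continuous-time limit*

**Mathematics Subject Classification:** *90C26, 49J52, 65K05, 37N40*

## 1 Introduction

Convergence theorems for bundle methods applied to the nonconvex program
$$\min_{x\in\mathbb R^n}f(x)$$
conclude that accumulation points are critical. This allows saddle points. For simpler methods the possibility is known to be harmless. Gradient descent and the proximal point method with small constant steps avoid strict saddles from almost every starting point [6]. Davis and Drusvyatskiy [2] extend this to damped proximal methods and active strict saddles of weakly convex functions. Muşat and Boumal treat a modified Armijo rule [8] and prescribed variable steps [9]. Inexact proximal steps are covered in [1], with the help of random perturbations.

The failures known to us rest on a special feature: a nonsmooth saddle that a small tilt destroys [2, §1.1], an exceptional step size [8, Remark 6], or a model with deliberately wrong curvature [11]. We know of no result in either direction for a deterministic bundle method.

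Noll, Prot and Rondepierre [10] distinguish the *ideal model* $\Phi(y,x)=\phi(y,x)+\frac12(y-x)^\top Q(y-x)$, where $\phi(\cdot,x)$ is convex, from the *working model* that the inner loop builds from tangents of $\phi$. This suggests a question. *If the ideal model avoids saddle points, does the working model?*

Since $Q$ may be indefinite, we can isolate the effect of the working model by making the ideal one perfect. When $f+\frac L2\|\cdot\|^2$ is convex, put
$$\phi(y,x)=f(y)+\tfrac L2\|y-x\|^2,\qquad Q=-LI,\qquad\text{so that }\Phi(\cdot,x)=f. \tag{1.1}$$
This is the convexification of Hare and Sagastizábal [3]; see also [7]. An inner loop started from one tangent first tries a gradient step, and it would converge to a proximal point step if it were never stopped. The acceptance test stops it in between.

We show that this intermediate step can behave like neither of the two. Assume that planes are not recycled and that the acceptance constant satisfies $\gamma<4/5$. Take the proximity parameter $\tau=L(1+2^{1-k}/\sigma)$, with $\sigma$ in a compact part of an explicit interval, and let $L$ be large.

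- If $k$ is odd and $\sqrt{2\log_2L}+1\le k\le2\sqrt{\log_2L}$, any given nondegenerate $C^2$ saddle attracts an open set (Theorem 4.2). Its index and the dimension are arbitrary. The parameters are not tuned to $f$, apart from $L$ being large enough.
- If $k\le\sqrt{2\log_2L}$ and $f$ is a coercive $C^3$ Morse function, almost every starting point in a given sublevel set leads to a local minimum (Theorem 6.1).
- At the transition, for $f\in C^3$ and within an explicit region, the iterates follow
$$\dot x=-\nabla f(x)-\nu\,P(x)\nabla^2f(x)\nabla f(x), \tag{1.2}$$
where $P(x)$ is the orthogonal projection onto $\nabla f(x)^\perp$. Every real $\nu$ occurs (Theorem 7.1).

The cause is a form of the familiar instability of cutting planes [4, Ch. XV]. The $l$th null step halves the length of the trial step, but multiplies its small angular deviation from $-\nabla f$ by $-(2^l-1)$. A Hessian term of relative size $1/L$ is thereby amplified to order $2^{k(k-1)/2}/L$.

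**Notation.** Norms are Euclidean unless marked otherwise. Throughout, $f+\frac{L_0}2\|\cdot\|^2$ is convex for some $L_0>0$, and $L\ge L_0$. A *nondegenerate saddle* is a critical point near which $f$ is $C^2$ and whose Hessian is invertible and indefinite. A point *attracts an open set* if the serious iterates converge to it from every starting point in some nonempty open set.

## 2 Exact Model and Working Model

We recall Algorithm 1 of [10], with constants $0<\gamma<\tilde\gamma<\Gamma<1$. At a noncritical serious iterate $x$ and inner counter $l$, it holds a convex working model $\phi_l\le\phi(\cdot,x)$. Put $\Phi_l(x+h)=\phi_l(x+h)+\frac12h^\top Qh$. The trial step $h_l$ minimizes $\Phi_l(x+h)+\frac\tau2\|h\|^2$, and one computes
$$\rho_l=\frac{f(x)-f(x+h_l)}{f(x)-\Phi_l(x+h_l)},\qquad \tilde\rho_l=\frac{f(x)-\Phi(x+h_l,x)}{f(x)-\Phi_l(x+h_l)} .$$

If $\rho_l\ge\gamma$, then $x+h_l$ is the next serious iterate. In that case $\tau$ is halved if $\rho_l\ge\Gamma$ and kept otherwise, and it is then raised if this is needed to have $Q+\tau I\succ0$.

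If $\rho_l<\gamma$, the step is a null step, and $\tau$ is doubled if $\tilde\rho_l\ge\tilde\gamma$. The next working model must majorize three planes: the exactness plane $m_0$, tangent to $\phi(\cdot,x)$ at $x$; the cutting plane $m_l$, tangent to $\phi(\cdot,x)$ at $x+h_l$; and the aggregate plane, which is a minorant of $\phi_l$.

**Definition 2.1.** The algorithm works *without recycling* if in every inner loop
$$\phi_1=m_0,\qquad \max\{m_0,m_l\}\le\phi_{l+1}\le\max\{m_0,m_1,\dots,m_l\}. \tag{2.1}$$

We assume this throughout. It covers the three-plane model of [10, Remark 3.8], the model that keeps all cuts of the current loop, and everything in between.

Except in Example 8.2, we use the model (1.1). It is strong in the sense of [10], because $\phi$ is continuous, convex in $y$, majorizes $f$, and has the value and the subdifferential of $f$ at $y=x$. Since $\tilde\rho_l=\rho_l$, null steps never change $\tau$. With $\kappa=\tau-L>0$, the tangent program is
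$$\min_h\ \phi_l(x+h)+\tfrac\kappa2\|h\|^2 .$$
We put $a_l=2^{1-l}/\kappa$.

Assume $\gamma<4/5$. Then the open interval
$$\Sigma=\Big\{\sigma>\tfrac12:\ \frac1{1+\sigma}<\gamma<\frac2{2+\sigma}<\Gamma\Big\}$$
is nonempty. Fix a compact set $\Sigma_0\subset\Sigma$. For $\sigma\in\Sigma_0$ and an integer $k\ge1$ we start the algorithm with
$$\tau=L\big(1+2^{1-k}/\sigma\big),\qquad\text{so that}\qquad a_l=2^{k-l}\sigma/L . \tag{2.2}$$

**Remark 2.2.** For the values $\gamma=\frac14$, $\Gamma=\frac34$ suggested in [10], we have $\Sigma=(3,6)$. All but countably many $\tau\in(L,\frac43L)$ then have the form (2.2) with $\sigma\in\Sigma$.

## 3 Analysis of the Inner Loop

Let $g=\nabla f(x)\ne0$. We first define the steps that would result if only $m_0$ and the newest cut were active. Put $h_1=-g/\kappa$ and, as long as the expressions make sense,
$$\begin{aligned}
d_l&=\nabla f(x+h_l)-g+Lh_l,\\
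b_l&=f(x)-f(x+h_l)+\nabla f(x+h_l)^\top h_l+\tfrac L2\|h_l\|^2,\\
\theta_l&=-\frac{g^\top d_l+\kappa b_l}{\|d_l\|^2},\qquad h_{l+1}=-\frac{g+\theta_ld_l}{\kappa}.
\end{aligned} \tag{3.1}$$
The tangent $m_l$ at $x+h_l$ satisfies $(m_l-m_0)(x+h)=d_l^\top h-b_l$. The choice of $\theta_l$ gives $d_l^\top h_{l+1}=b_l$. Let
$$r_l=\frac{f(x)-f(x+h_l)}{-g^\top h_l+\frac L2\|h_l\|^2}.$$

**Definition 3.1.** The point $x$ is *$k$-regular* if $h_1,\dots,h_k$ are defined and

- (R1) $0<\theta_l<1$ for $l<k$;
- (R2) $d_i^\top h_{l+1}<b_i$ for $1\le i<l<k$;
- (R3) $g^\top h_l<0$ for $l\le k$, and $r_l<\gamma$ for $l<k$;
- (R4) $\gamma<r_k<\Gamma$.

**Lemma 3.2.** *At a $k$-regular point the inner loop makes the null steps $h_1,\dots,h_{k-1}$, accepts $T(x):=x+h_k$, and leaves $\tau$ unchanged.*

*Proof.* The first trial step is $h_1$, and $\rho_1=r_1$. Suppose $h_1,\dots,h_l$ were null steps, with $l<k$. The planes $m_0$ and $m_l$ agree at $x+h_{l+1}$, and
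$$(1-\theta_l)\nabla m_0+\theta_l\nabla m_l+\kappa h_{l+1}=0 .$$
By (R1), $h_{l+1}$ therefore minimizes $\max\{m_0,m_l\}(x+h)+\frac\kappa2\|h\|^2$. By (R2), both bounds in (2.1) equal $m_0$ at $x+h_{l+1}$. Hence $h_{l+1}$ is the unique solution of the tangent program, and $\rho_{l+1}=r_{l+1}$. Conditions (R3) and (R4) give the rest. □

The sensitivity of (3.1) will be described by the polynomials
$$R_1=1,\qquad R_{l+1}(z)=2^l-(2^l-1)zR_l(z).$$
Writing $R_l(z)=1+(z-1)S_l(z)$, we have
$$S_1=0,\qquad S_{l+1}(z)=-(2^l-1)\big(1+zS_l(z)\big). \tag{3.2}$$
The integers $N_l=S_l(1)$ are $0,-1,0,-7,90,-2821,177660,\dots$ Put $A_l=\prod_{i=1}^{l-1}(2^i-1)$. Since $\prod_{i\ge1}(1-2^{-i})\ge\frac14$,
$$\tfrac14\,2^{l(l-1)/2}\le A_l\le2^{l(l-1)/2}. \tag{3.3}$$

**Lemma 3.3.** *We have $|N_k|\le A_k$ for all $k$, and $\frac27A_k\le(-1)^{k-1}N_k\le\frac13A_k$ for $k\ge4$. There is an absolute constant $\delta_0>0$ such that*
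$$\tfrac14A_k\le S_k(z)\le\tfrac12A_k\qquad\text{for odd }k\ge5\text{ and }|z-1|\le\delta_0/k .$$

*Proof.* Dividing (3.2) by $A_{l+1}$ and iterating gives
$$S_k(z)=(-1)^{k-1}A_k\,z^{k-2}\sum_{i=0}^{k-2}\frac{(-1/z)^i}{A_{i+1}} .$$
At $z=1$ the sum is $1-1+\frac13-\frac1{21}+\cdots$, which lies in $[\frac27,\frac13]$ for $k\ge4$. Its derivative is bounded on $[\frac12,2]$ uniformly in $k$. Finally, $z^{k-2}$ is uniformly close to $1$ when $k|z-1|$ is small. □

## 4 Convergence to Saddle Points

We begin with a criterion that does not require $L$ to be large.

**Proposition 4.1.** *Let $\bar x$ be a nondegenerate saddle with Hessian $H$, and let $\lambda>0$ be an eigenvalue of $H$. Let $\tau>L$, $k\ge2$ and $a=a_k$. Suppose that*
$$2a(L+\lambda)>1,\qquad\frac{1-\lambda a}{1+La}<\gamma<\frac{2-\lambda a}{2+La}<\Gamma, \tag{4.1}$$
*and that the polynomial*
$$p(t)=1-a\,t\,R_k\Big(\frac{L+t}{L+\lambda}\Big)$$
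*satisfies $|p(t)|<|p(\lambda)|$ at every other eigenvalue $t$ of $H$. Then the serious iterates converge linearly to $\bar x$ from every point of a truncated open cone with vertex $\bar x$. Each serious step takes exactly $k$ trial steps.*

*Proof.* Take $\bar x=0$ and $f(0)=0$. Let $\mathcal E$ be the eigenspace of $\lambda$. Write $x=x'+x''$ with $x'\in\mathcal E$ and $x''\perp\mathcal E$, and put $K_\epsilon=\{x\ne0:\|x''\|\le\epsilon\|x'\|\}$.

i) Consider (3.1) for $f_0(x)=\frac12x^\top Hx$ and $x\in\mathcal E\setminus\{0\}$. With $\beta=L+\lambda$, induction gives
$$h_l=-a_lg,\quad d_l=-\beta a_lg,\quad b_l=\tfrac12\beta a_l^2\|g\|^2,\quad\theta_l=\frac{1-2^{-l}}{\beta a_l},\quad r_l=\frac{2-\lambda a_l}{2+La_l}.$$
As $a_l\ge2a$ for $l<k$, conditions (R1), (R3) and (R4) follow from (4.1). For $i<l$,
$$d_i^\top h_{l+1}-b_i=\beta a_i\big(a_{l+1}-\tfrac12a_i\big)\|g\|^2<0,$$
which is (R2).

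ii) These inequalities are strict, and the recursion for $f_0$ is homogeneous in $x$. By compactness, every point of $K_\epsilon$ is $k$-regular for $f_0$ when $\epsilon$ is small. Since $d_l=(H+LI)h_l$, we have $h_l=-\pi_{l,x}(H)g$, where
$$\pi_{1,x}=1/\kappa,\qquad\kappa\,\pi_{l+1,x}(t)=1-\theta_l(x)(L+t)\,\pi_{l,x}(t).$$
For $x\in\mathcal E$, part i) gives $\pi_{l,x}(t)=a_lR_l((L+t)/\beta)$. The step map of $f_0$ is therefore $T_0(x)=p_x(H)x$, with polynomials $p_x$ that tend to $p$ uniformly over $x\in K_\epsilon$ as $\epsilon\to0$.

By (4.1), $|p(\lambda)|=|1-\lambda a|<1$. Choose $0<c_1<c_2<|p(\lambda)|<c_3<1$ with $|p(t)|<c_1$ at all other eigenvalues. Fix $\epsilon$ so small that on $K_\epsilon$
$$\|T_0(x)''\|\le c_1\|x''\|,\qquad\|T_0(x)'\|\ge c_2\|x'\|,\qquad\|T_0(x)\|\le c_3\|x\|. \tag{4.2}$$

iii) As $s\downarrow0$, the functions $f_s(\xi)=s^{-2}f(s\xi)$ converge to $f_0$ in $C^1$ on bounded sets. The steps (3.1) for $f$ at $s\xi$ are $s$ times those for $f_s$ at $\xi$, and regularity is unaffected by this scaling. Apply this on the compact set of unit vectors in $K_\epsilon$. It follows that all small $x\in K_\epsilon$ are $k$-regular for $f$, and that $T(x)=T_0(x)+o(\|x\|)$ there.

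Since $c_1<c_2$, (4.2) gives $T(x)\in K_\epsilon$ and $\|T(x)\|\le\frac{1+c_3}2\|x\|$ for all small $x\in K_\epsilon$. Lemma 3.2 thus applies at every serious iterate. □

**Theorem 4.2.** *Let $\bar x$ be any nondegenerate saddle of $f$. Let $M$ be the norm of its Hessian, and $-\mu$ the negative eigenvalue closest to $0$. For all sufficiently large $L$ and all $\sigma\in\Sigma_0$, the point $\bar x$ attracts an open set under (2.1), (2.2) whenever $k$ is odd and*
$$\frac{8L}\mu<A_k\le\frac{L^2}{2\sigma M^2}. \tag{4.3}$$
*In particular, this holds for every odd $k$ with*
$$\sqrt{2\log_2L}+1\le k\le2\sqrt{\log_2L}. \tag{4.4}$$

*Proof.* i) Let $\lambda$ be the *smallest* positive eigenvalue. We have $La=\sigma$ and $\lambda a\to0$, so (4.1) holds for large $L$, uniformly in $\sigma\in\Sigma_0$.

By (3.3) and (4.3), $5\le k=O(\sqrt{\log L})$. For an eigenvalue $t$, the number $z=(L+t)/(L+\lambda)$ thus satisfies $|z-1|\le2M/L\le\delta_0/k$. By Lemma 3.3,
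$$\nu_t:=\frac{S_k(z)}{L+\lambda}\in\Big[\frac{A_k}{8L},\frac{A_k}{2L}\Big].$$

ii) We have $p(t)=1-at\big(1+(t-\lambda)\nu_t\big)$, and hence
$$p(\lambda)-p(t)=a(t-\lambda)(1+t\nu_t).$$
An eigenvalue $t\ne\lambda$ satisfies $t>\lambda$ or $t\le-\mu$. In the first case both brackets are positive. In the second both are negative, because $\mu\nu_t>1$. So $p(t)<p(\lambda)$. Moreover, for large $L$,
$$|1-p(t)|\le\frac{\sigma M}L+\frac{\sigma M^2A_k}{L^2}\le\frac{\sigma M}L+\frac12<1 .$$
Thus $0<p(t)<p(\lambda)$, and Proposition 4.1 applies.

iii) With $\ell=\log_2L$, (3.3) and (4.4) give $\frac14L\,2^{\sqrt{\ell/2}}\le A_k\le L^2\,2^{-\sqrt\ell}$. This implies (4.3) for large $L$. □

**Remark 4.3.** The proof needs only an upper bound for $M$ and a positive lower bound for $\mu$. One choice of $(L,\tau)$ therefore works for any finite family of nondegenerate saddles. It continues to work after $C^2$-small perturbations of $f$, including linear tilts.

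## 5 The Serious Step for Large L

We now follow the inner loop at an arbitrary noncritical point. In this section $f\in C^3$, the set $X$ is compact, and $B>0$ is fixed. All estimates are for $L\to\infty$. They are uniform over noncritical $x\in X$, $\sigma\in\Sigma_0$, and $l\le k$ with $A_k\le BL$. The letter $C$ denotes constants independent of these quantities and of $L$. Write
$$H=\nabla^2f(x),\quad e=g/\|g\|,\quad P=I-ee^\top,\quad h_l=-a_l\|g\|w_l,\quad w_l=e+\zeta_l .$$

**Lemma 5.1.** *For large $L$ the steps $h_1,\dots,h_k$ are defined and satisfy (R1)–(R3). Moreover,*
$$\|\zeta_l\|\le C\frac{A_l}L,\qquad\zeta_k=\frac{N_k}LPHe+o(1),\qquad r_k=\frac2{2+\sigma(1+\|\zeta_k\|^2)}+o(1).$$

*Proof.* i) Put
$$E_l=\frac1L\int_0^1\nabla^2f(x+sh_l)\,ds,\qquad F_l=\frac2L\int_0^1s\,\nabla^2f(x+sh_l)\,ds,$$
and let $v_l=(I+E_l)w_l$, $c_l=w_l^\top(I+F_l)w_l$. Taylor's formula gives
$$d_l=-La_l\|g\|v_l,\qquad b_l=\tfrac L2a_l^2\|g\|^2c_l,\qquad\theta_l=\frac{e^\top v_l-2^{-l}c_l}{La_l\|v_l\|^2}. \tag{5.1}$$
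With $Z_l=(\zeta_l,E_l,F_l)$, recursion (3.1) becomes $\zeta_1=0$ and
$$\zeta_{l+1}=2^lU(e,Z_l)+V(e,Z_l),\qquad U=e-\frac{e^\top v}{\|v\|^2}v,\quad V=\frac c{\|v\|^2}v-e. \tag{5.2}$$
The functions $U,V$ do not depend on $l$ or $L$. They are smooth near $\{\|e\|=1,\ Z=0\}$ and vanish for $Z=0$. Up to terms $O(\|Z\|^2)$,
$$U=-P(\zeta+Ee),\qquad V=\zeta+Ee+(e^\top Fe-2e^\top Ee)\,e. \tag{5.3}$$

ii) Let $\varepsilon=a_1+\max_{l<k}A_l/L$, an empty maximum being $0$. We claim that $\varepsilon\to0$. Since $k=O(\sqrt{\log L})$, we have $a_1=2^{k-1}\sigma/L\to0$. The second term is at most $B/(2^{k-1}-1)$ for $k\ge2$, and it is $O(1/L)$ for bounded $k$. This proves the claim.

Put $C_0=1+\max_X\|\nabla^2f\|$ and $\eta_l=\zeta_l-\frac{N_l}LPHe$, so that $\eta_1=0$. Let $l<k$, and suppose $\|\zeta_i\|\le C_0A_i/L$ for $i\le l$. For these $i$ we have $\|h_i\|=O(a_1)$. Hence $E_i$ and $F_i$ equal $(H+O(a_1))/L$, and $\|Z_i\|\le CA_i/L\le C\varepsilon$. By (5.3),
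$$\zeta_{i+1}=(I-2^iP)\zeta_i-\frac{2^i-1}LPHe+2^i\,O\Big(\frac{a_1}L+\frac{A_i^2}{L^2}\Big).$$
Using $N_{i+1}=-(2^i-1)(1+N_i)$ and $\|I-2^iP\|\le2^i-1$, we obtain
$$\frac{\|\eta_{i+1}\|}{A_{i+1}}\le\frac{\|\eta_i\|}{A_i}+\frac CL\Big(\frac{a_1}{A_i}+\frac{A_i}L\Big).$$
Now $\sum_i1/A_i<\infty$ and $\sum_{i\le l}A_i\le2A_l$. Summation therefore gives $\|\eta_{l+1}\|\le C\varepsilon A_{l+1}/L$. As $|N_{l+1}|\le A_{l+1}$, the induction closes once $C\varepsilon\le1$. This proves both statements about $\zeta$.

iii) For $l<k$ we now have $w_l=e+o(1)$, $v_l=e+o(1)$ and $c_l=1+o(1)$. The vector $w_k$ is bounded, with $e^\top w_k=1+o(1)$. Since $La_l\ge2\sigma\ge2\min\Sigma_0>1$ for $l<k$, (5.1) gives (R1). For $i<l<k$,
$$d_i^\top h_{l+1}-b_i=La_i\|g\|^2\big(a_{l+1}v_i^\top w_{l+1}-\tfrac12a_ic_i\big)<0,$$
because $a_{l+1}\le a_i/4$. Finally,
$$r_l=\frac{e^\top w_l+O(a_l)}{e^\top w_l+\frac12La_l\|w_l\|^2}.$$
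For $l<k$ this is at most $1/(1+\sigma)+o(1)<\gamma$. For $l=k$ it is the stated expression. □

**Lemma 5.2.** *If $k\le\sqrt{2\log_2L}$, then $\|\zeta_k\|+\|g\|\,\|D\zeta_k\|=o(1)$, where $D$ is the derivative with respect to $x$.*

*Proof.* Put $\bar k=\sqrt{2\log_2L}$. By (3.3), $A_k/L\le2^{-\bar k/2}$, which deals with $\|\zeta_k\|$.

Let $\chi_l=\|g\|\|D\zeta_l\|$, so that $\chi_1=0$. Suppose $\chi_l\le1$ for some $l<k$. From $h_l=-a_l(g+\|g\|\zeta_l)$ we get $\|Dh_l\|\le C$. Since $f\in C^3$, this gives $\|DE_l\|+\|DF_l\|\le C/L$. Also $\|g\|\|De\|\le C$.

Now differentiate (5.2). The derivatives of $U$ and $V$ with respect to $e$ are $O(\|Z_l\|)$, because both functions vanish at $Z=0$. Their derivatives with respect to $E,F$ are bounded. By (5.3), the derivative of $2^lU+V$ with respect to $\zeta$ is $I-2^lP+O(2^l\|Z_l\|)$. As $\|Z_l\|\le CA_l/L$,
$$\chi_{l+1}\le(2^l-1)(\chi_l+CA_l/L).$$
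Hence $\chi_l\le ClA_l/L\le C\bar k\,2^{-\bar k/2}=o(1)$ by induction, which also maintains the hypothesis $\chi_l\le1$. □

## 6 Convergence to Local Minima

The next theorem shows that the lower bound in (4.4) is sharp up to the term $+1$.

**Theorem 6.1.** *Let $f\in C^3$ have compact sublevel sets and only nondegenerate critical points, and let $X_0$ be a sublevel set. For all sufficiently large $L$, all $\sigma\in\Sigma_0$ and all $k\le\sqrt{2\log_2L}$, the serious iterates under (2.1), (2.2) converge to a local minimum from almost every starting point in $X_0$.*

*Proof.* i) Let $X$ be a closed ball containing $X_0$ in its interior. It contains finitely many critical points. By Lemmas 5.1 and 5.2, all its other points are $k$-regular for large $L$. With $a=\sigma/L$, the serious iterates are thus the orbits of
$$T(x)=x-a\big(\nabla f(x)+\varrho(x)\big),\qquad\varrho=\|g\|\zeta_k .$$
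We put $\varrho=0$ at critical points, where the algorithm stops. Then $\varrho$ is continuous, and outside a finite set $\|D\varrho\|\le C\|\zeta_k\|+\|g\|\|D\zeta_k\|$. By Lemma 5.2, its Lipschitz constant on $X$ tends to $0$. In particular, $T$ is bi-Lipschitz on $X$ for large $L$.

ii) Acceptance gives $f(x)-f(T(x))\ge\frac{\gamma L}2\|h_k\|^2$, and $\|h_k\|\ge\frac a2\|g\|$. An orbit starting in $X_0$ therefore stays there, and its steps and gradients tend to $0$. Its accumulation points form a connected set of critical points, so it converges.

iii) We finish with the usual cone argument and the globalization used in [6]. Let $\bar x\in X_0$ be critical but not a local minimum. Let $H$ be its Hessian and $-\mu$ the negative eigenvalue closest to $0$. Choose a closed ball $\mathcal B\subset X$ around $\bar x$ on which $\|\nabla^2f-H\|\le\mu/8$. Take $L$ so large that $\varrho$ is $\mu/8$-Lipschitz and $a\|H\|\le1$.

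For $x,y\in\mathcal B$, the differences $z=x-y$ and $\hat z=T(x)-T(y)$ satisfy
$$\|\hat z-(I-aH)z\|\le\tfrac14a\mu\|z\|.$$
Split $z=z_-+z_+$ along the negative and positive eigenspaces of $H$. If $\|z_+\|\le\|z_-\|$, then
$$\|\hat z_+\|\le\big(1+\tfrac12a\mu\big)\|z_-\|\le\|\hat z_-\|.$$

Let $W$ be the closed set of points whose orbits stay in $\mathcal B$. Two distinct points of $W$ cannot differ by a vector of the negative eigenspace, since the distance between their orbits would grow geometrically. By Fubini's theorem, $W$ is a null set. The starting points that lead to $\bar x$ lie in $\bigcup_{j\ge0}T^{-j}(W)$, which is null because $T$ is bi-Lipschitz. There are only finitely many $\bar x$ to consider. □

## 7 The Limit Flow

The transition between Theorems 4.2 and 6.1 takes place when $N_k/L$ has order one. For $\sigma\in\Sigma_0$ and $\nu\in\mathbb R$, define the open set
$$\Omega_\nu=\Big\{x:\ \nabla f(x)\ne0,\quad\frac2{2+\sigma(1+\nu^2\|PHe\|^2)}>\gamma\Big\}.$$

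**Theorem 7.1.** *Let $f\in C^3$, fix $\sigma\in\Sigma_0$, and take a sequence of pairs $(L,k)$ with $L\to\infty$ and $N_k/L\to\nu$. Let $x:[0,s_1]\to\Omega_\nu$ solve (1.2). Then the serious iterates under (2.1), (2.2), started at $x^0=x(0)$, satisfy*
$$\max_{0\le j\le s_1L/\sigma}\ \|x^j-x(j\sigma/L)\|\to0 .$$
*Every $\nu\in\mathbb R$ arises from such a sequence.*

*Proof.* By Lemma 3.3, $A_k=O(L)$. Apply Lemma 5.1 on a compact neighbourhood $X\subset\Omega_\nu$ of the curve. For large $L$ every point of $X$ is $k$-regular, and
$$T(x)=x+\tfrac\sigma L\big(G(x)+o(1)\big)$$
uniformly on $X$, where $G$ is the right-hand side of (1.2). The field $G$ is $C^1$ on $\Omega_\nu$. So $T$ is Euler's scheme with a vanishing perturbation, and the discrete Gronwall inequality gives the claim.

For $\nu=0$, keep $k$ fixed. For $\nu\ne0$, put $L=N_k/\nu$ and let $k\to\infty$, through odd values if $\nu>0$ and even values if $\nu<0$. □

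Along (1.2) we have $\frac d{ds}f=-\|\nabla f\|^2$, as for the gradient flow. For $\nu>0$ the extra term moves along the level set so as to reduce $\|\nabla f\|$. It pulls towards the valley lines, known as gradient extremals [5], and such lines pass through saddle points. For quadratics this gives an exact critical value of $\nu$.

**Proposition 7.2.** *Let $f(x)=\frac12x^\top Hx$, with $H$ invertible and indefinite, and let $-\mu$ be the negative eigenvalue closest to $0$. If $\nu\mu>1$, the solutions of (1.2) starting in some open cone converge to $0$. If $\nu\mu<1$, all solutions that tend to $0$ start in one hyperplane.*

*Proof.* Put $\bar\lambda=e^\top He$, and let $g_t$ be the component of $g=Hx$ in the eigenspace of $t$. Then
$$\dot g_t=-t\big(1+\nu(t-\bar\lambda)\big)g_t,\qquad\tfrac d{ds}\log\|g\|=-\bar\lambda-\nu\|PHe\|^2 .$$

Suppose $\nu\mu>1$, and let $\lambda$ be the smallest positive eigenvalue. The ratio $\|g_t\|/\|g_\lambda\|$ has growth rate $-(t-\lambda)\big(1+\nu(t+\lambda-\bar\lambda)\big)$. This is negative for every eigenvalue $t\ne\lambda$ when $\bar\lambda$ is close to $\lambda$. A narrow cone around the eigenspace of $\lambda$ is therefore invariant, and $\|g\|$ decays exponentially in it.

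Suppose $\nu\mu<1$ and $g_{-\mu}\ne0$ initially. Then
$$\frac d{ds}\log\frac{\|g_{-\mu}\|}{\|g\|^{\nu\mu}}=\mu(1-\nu\mu)+\nu^2\mu\|PHe\|^2>0 .$$
The quotient is at most $\|g\|^{1-\nu\mu}$, so $\|g\|$ stays away from $0$. □

## 8 Examples

In both examples $\gamma=\frac14$ and $\Gamma=\frac34$.

**Example 8.1. The standard saddle.** Large constants are not needed to see the effect. Let
$$f(y,u)=\tfrac12\big(\|y\|^2-u^2\big),\qquad(y,u)\in\mathbb R^{n-1}\times\mathbb R,$$
and take $L=5$, $\tau=41/8$. With $k=5$ and $\lambda=1$ we have $a=\frac12$. The two quotients in (4.1) are $\frac17$ and $\frac13$. Since $R_5(\frac23)=-\frac{16}9$,
$$p(1)=\tfrac12,\qquad p(-1)=\tfrac19 .$$
Near the subspace $u=0$, the direction of negative curvature is contracted more strongly than the directions of positive curvature. Proposition 4.1 applies in the same way for every $a\in(\frac13,\frac23)$, that is, for $5+\frac3{32}<\tau<5+\frac3{16}$.

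The recursion is homogeneous and stays in the plane spanned by $(y,0)$ and $(0,1)$. Hence a whole cone $|u|\le\epsilon\|y\|$ is attracted, with $\epsilon>0$ independent of $n$. *A standard Gaussian starting point therefore leads to the saddle with probability tending to $1$ as $n\to\infty$.*

**Example 8.2. A nonsmooth saddle.** A trap can also occur with the polyhedral model of [10, Example 10.1] and $Q=0$. For $x=(u,v)\in\mathbb R\times\mathbb R^3$, let
$$f(x)=q(x)+\|v\|_\infty,\qquad q(x)=\tfrac12u^2+\tfrac92\|v\|^2-\tfrac1{45}(5u+v_1+v_2+v_3)^2 .$$
This is a maximum of six quadratics. Since $f(u,0)=-u^2/18$, the origin is an active strict saddle in the sense of [2]. The model linearizes $q$ and keeps $\|v\|_\infty$. Take $\tau=1$, and note that
$$\hat x:=x-\nabla q(x)=\big(5t^+,\ -8v+t^+(1,1,1)\big),\qquad t^+=\tfrac2{45}(5u+v_1+v_2+v_3).$$

Let $x$ be small, with $|v_i|$ larger than the other two moduli. The first trial point is $\hat x$ with $\operatorname{sign}v_i$ subtracted from its $v_i$-coordinate. Both $\rho_1$ and $\tilde\rho_1$ are negative, so this is a null step and $\tau$ is kept. After the cut, the working model is the linearization of $q$ plus the modulus of the $v_i$-coordinate. The second trial point $x^+$ is therefore $\hat x$ with that coordinate set to $0$, and
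$$\rho_2=\frac{\|v\|_\infty-\|v^+\|_\infty+O(\|x\|^2)}{\|v\|_\infty+O(\|x\|^2)} .$$

Consider the points for which $u=5t$ and $v$ is a permutation of $(0,t,t-8t')$, where $t'>0$ is small and $z=t/t'\in J=[\frac35,\frac7{10}]$. Then $x^+$ has the same form, with $(t^+,t)$ in place of $(t,t')$, and
$$z^+=\frac65-\frac{16}{45z}\in J,\qquad\frac{\|v^+\|_\infty}{\|v\|_\infty}=z\,\frac{8-z^+}{8-z}\in(0.59,\,0.71).$$
So $\gamma<\rho_2<\Gamma$, the step is accepted, $\tau$ stays equal to $1$, and the iterates converge to $0$.

Finally, fix such a point with $z=\frac23$. All sufficiently close points of $\mathbb R^4$ make the same decisions for two serious steps. They then have the above form, with $z$ near $\frac23$. Thus the origin attracts an open set. From these same starting points the ideal model accepts $(5t^+,0)$, where $f<0$, and so passes the saddle in one step.

## 9 Practical Aspects

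In the range (4.4) we have $\tau-L=L^{1-o(1)}$. Thus even the first trial step is very short compared with the curvature of $f$. No fixed lower bound on $\tau/\|\nabla^2f\|$, or on the smallest eigenvalue of $Q+\tau I$, excludes the trap. Keeping all cuts of the inner loop does not exclude it either. In the family (2.2), the deciding quantity is the ratio $(\tau-L)/L$, whose critical order is $2^{-\sqrt{2\log_2L}}$. This suggests keeping $\tau-L$ comparable to $L$, instead of raising $\tau$ just enough to make the tangent program convex.

The attracting cone in Theorem 4.2 may be narrow, and we have not estimated the full basin. We leave open the behaviour with recycled planes, with $\gamma\ge4/5$, and for the values of $k$ not covered by Theorems 4.2 and 6.1.
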